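\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Stability and Destabilization of Linear Stochastic Systems with Adapted Delays\\ --\\ An Arrhenius Law for the Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear time-invariant It\^o system with a Hurwitz drift matrix, in which each diffusion term has its own Wiener process and its own delay. Such a system is mean-square stable for all constant delays if and only if the spectral radius $r$ of an associated matrix-valued operator is less than one. We address here delays that are arbitrary bounded adapted processes, which may depend on the past of the state and have no rate bound. Delay-independent stability is shown to survive only when $r=0$. The same number $r$ nevertheless determines the delay margin $h^*$: for $0<r\le1/2$,
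\[
\log(1+h^*)=\frac{1}{2r}+O\Big(\log\frac1r\Big).
\]
This holds for convergence in probability, almost sure convergence and exponential stability of any fixed moment, with a constant that depends only on the drift matrix and on the order of the moment. The law follows from two nonasymptotic theorems that also allow delayed drift terms. In dimension $n$ and for the same range of $r$, a single event-triggered sample-and-hold is shown to destabilize the system, with the exponent $n/(2r)$ in place of $1/(2r)$. In discrete time, for symmetric i.i.d.\ noise with a bounded density and tails $\exp(-(1+o(1))z^\alpha)$, $1<\alpha<\infty$, the small-noise exponent of the margin is given by an $\ell^\beta$ joint spectral radius, where $1/\alpha+1/\beta=1$.
\end{abstract}

\section{Introduction}

Insensitivity to delays is one of the most useful features of systems that preserve a cone. A linear positive system with constant delays is stable as soon as its delay-free version is \cite{Haddad}. This remains true for bounded time-varying delays \cite{AitRami} and for general cones \cite{Shen}. Delays that depend on the state are covered as well, because along a given trajectory they are simply functions of time.

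Stochastic systems inherit part of this property through their second-order moments. Consider
\begin{equation}\label{eq:intro}
\dd x(t)=A_0x(t)\,\dd t+\sum_{i=1}^NA_i\,x(t-\tau_i(t))\,\dd W_i(t),
\end{equation}
where $A_0$ is Hurwitz and the Wiener processes $W_i$ are independent. For constant delays, $\E[x(t)x(t)^\top]$ obeys a linear delay equation on the positive semidefinite cone. Extending \cite{Tanaka}, Briat \cite{Briat} deduced that \eqref{eq:intro} is mean-square exponentially stable for all constant delays if and only if it is so without delays, and proved the discrete-time analogue. The condition amounts to $r<1$, where $r$ is the spectral radius of
\begin{equation}\label{eq:G}
\cG(X):=\sum_{i=1}^N\int_0^\infty e^{A_0u}A_iXA_i^\top e^{A_0^\top u}\,\dd u .
\end{equation}
Other exact mean-square criteria for fixed delays can be found in \cite{AMR,AT}.

The objective of this paper is to determine what remains of this picture when the delays react to the state, as they do under event-triggered sampling or state-based scheduling. The moment equation is then no longer closed, since the delay is correlated with the value it selects. The Razumikhin conditions of \cite{Mao} involve a supremum of expectations, whereas such delays produce the expectation of a supremum. The usual delay-independent Lyapunov--Krasovskii argument requires $\dot\tau_i\le d<1$, which a sample-and-hold violates. We are not aware of an earlier determination of the largest admissible delay in this setting.

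We allow each $\tau_i$ to be any adapted process with values in $[0,h]$. For the system \eqref{eq:intro}, we show that stability for all $h$ is equivalent to $r=0$. Every other system of this form, however weak its noise, can be made to diverge with probability one. We then locate the transition. For $0<r\le1/2$,
\begin{equation}\label{eq:law}
\begin{array}{ll}
1+h\le r^{C}e^{1/(2r)}&\text{implies mean-square and almost sure stability for all such delays},\\[1mm]
h\ge r^{-C}e^{1/(2r)}&\text{implies almost sure instability for some causal delay law},
\end{array}
\end{equation}
where $C$ depends on $A_0$ only. The matrix-valued system of \cite{Briat} therefore gives the exact exponent of the delay margin, although it no longer describes any moment of the state. Both implications are obtained from more general results in which the drift also contains delayed terms. The second one uses different delays in different channels and reads past values out of order. For one event-triggered sample-and-hold shared by all the channels, we prove instability with $n/(2r)$ in place of $1/(2r)$.

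The exponent is easy to explain when $n=1$. If the delayed value is frozen at $y$, then the state settles to a centered Gaussian law with variance $ry^2$. It exceeds $|y|$ about once in a time $e^{1/(2r)}$, which is the familiar Arrhenius scale of exit times \cite{FW}. A longer memory can wait for such a fluctuation, store it and feed it back. In higher dimensions the memory holds a whole set of vectors, and we follow the support function of their convex hull. It evolves, up to controlled errors, by an operator of the type used by Protasov \cite{Protasov} to study $\ell^p$ joint spectral radii. This operator acts on ellipsoids through $\cG$, which accounts for the appearance of $r$.

In discrete time, the criterion of \cite{Briat} depends on the centered noise through its variance only. This is not so for adapted delays. For symmetric i.i.d.\ noise with a bounded density and tails $\exp(-(1+o(1))z^\alpha)$, $1<\alpha<\infty$, we obtain the small-noise exponent of the margin in terms of an $\ell^\beta$ joint spectral radius. When such a noise is bounded instead, delay-independent stability holds below an $\ell^1$ threshold and fails above it.

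\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} collects the tools. Continuous-time systems are treated in Section \ref{sec:CT}, which also contains the applications, and discrete-time systems in Section \ref{sec:DT}.

\medskip
\noindent\textbf{Notations.} The Euclidean norm and its induced matrix norm are written $|\cdot|$, the $\ell^\beta$ norm is $|\cdot|_\beta$, and $\rho(\cdot)$ is the spectral radius. The symbols $\prec$ and $\preceq$ refer to the semidefinite order. Seminorms on $\R^n$ are compared pointwise. The Euclidean norm, seen as one of them, is denoted by $\mathbf e$, and $[w]:=\max_{|q|=1}w(q)$.

\section{Preliminaries}\label{sec:prelim}

This section gathers the facts on seminorms and random vectors used later. Most are classical in some form. They are proved here because the dependence of the constants matters.

\begin{definition}[Growth rate]
A \emph{seminorm operator} is a monotone, positively homogeneous and subadditive map $\cT$ from the set of seminorms on $\R^n$ to itself. Its \emph{growth rate} is
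\[
\gamma(\cT):=\lim_{k\to\infty}[\cT^k\mathbf e]^{1/k}=\inf_{k\ge1}[\cT^k\mathbf e]^{1/k}.
\]
\end{definition}

The limit exists because $[\cT^k\mathbf e]$ is submultiplicative. It is unchanged when $\mathbf e$ is replaced by another norm. Statement (a) below follows the construction of Rota and Strang \cite{RS}.

\begin{proposition}\label{prop:semi}
The following statements hold:
\begin{enumerate}[(a)]
\item Let $\gamma(\cT)<\vartheta$ and let $w_0$ be a norm. Then, for some $l\ge1$, the norm $w=\sum_{k<l}\vartheta^{-k}\cT^kw_0$ satisfies $\cT w\le\vartheta w$.
\item Let $w$ be a seminorm, $\eta\in(0,1)$ and $J=\lfloor(5/\eta)^n\rfloor$. There exist $q_1,\dots,q_J\in\mathbb Q^n$ with $w(q_j)\le1$ such that $\min_jw(q-q_j)\le\eta$ whenever $w(q)\le1$. We call them an $\eta$-net for $w$.
\item For every set $\mathcal M$ of $n\times n$ matrices there is a constant $c$ with the following property. If a seminorm satisfies $w(Mq)\le w(q)$ for all $M\in\mathcal M$ and all $q$, then $w(Mq)\le c|M|w(q)$ for all $M\in\operatorname{span}\mathcal M$ and all $q$.
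\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of statement (a).} Choose $l$ with $\cT^lw_0\le\vartheta^lw_0$. Then $\cT w\le\vartheta\sum_{k=1}^l\vartheta^{-k}\cT^kw_0\le\vartheta w$.

\smallskip\noindent\textbf{Proof of statement (b).} By comparison of volumes, a maximal $\eta/2$-separated subset of the unit ball of $\R^n/\ker w$ has at most $(1+4/\eta)^n$ points. Move representatives of these points by less than $\eta/2$ to rational points of $\{w\le1\}$, and repeat points if necessary.

\smallskip\noindent\textbf{Proof of statement (c).} Choose a basis $M_1,\dots,M_d\in\mathcal M$ of the span. If $M=\sum_lm_lM_l$, then $w(Mq)\le\sum_l|m_l|\,w(q)$, and $\sum_l|m_l|\le c|M|$ by equivalence of norms.
\end{proof}

The next result removes the initial state from a linear recursion by means of a combination whose total weight can be close to one.

\begin{proposition}\label{prop:CH}
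Let $\Phi\in\R^{n\times n}$ and $\det(zI-\Phi)=\sum_{l=0}^n\chi_lz^l$. If $x_l=\Phi x_{l-1}+v_l$ for $l=1,\dots,n$, then
\[
\sum_{l=0}^n\chi_lx_l=v_n+\sum_{l=1}^{n-1}D_lv_l,\qquad\text{where }D_l=\sum_{j=l}^n\chi_j\Phi^{j-l}.
\]
Moreover, $\sum_l|\chi_l|\le(1+\rho(\Phi))^n$.
\end{proposition}

\begin{proof}
Substitute $x_j=\Phi^jx_0+\sum_{l\le j}\Phi^{j-l}v_l$. The coefficient of $x_0$ vanishes by the Cayley--Hamilton theorem. The bound follows from $|\chi_{n-l}|\le\binom nl\rho(\Phi)^l$.
\end{proof}

The convex hull of $m$ standard Gaussian vectors is close to a ball of radius $\sqrt{2\log m}$; see \cite{Fisher} for limit shapes of this kind. We need a version that also controls the loss in the rare case where this approximation fails.

\begin{proposition}\label{prop:gauss}
The following statements hold:
\begin{enumerate}[(a)]
\item If the entries of a $d\times d$ matrix $G$ are independent and have densities bounded by $b$, then $\Prob(|G^{-1}|>t)\le2bd^2/t$ for all $t>0$.
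\item Let $s\ge0$ and let $g_l^+,g_l^-$, $l=1,\dots,m$, be independent standard Gaussian vectors in $\R^n$. For $a\in\R$ and $v\in\R^n$, let $R(a,v)$ be the difference between the largest and the smallest of the $2m$ numbers $a+v^\top g_l^+$ and $-a+v^\top g_l^-$. Let $\Xi$ be the largest number in $[0,1]$ such that
\[
R(a,v)\ge2\,\Xi\,(|a|+s|v|)\quad\text{for all }a,v .
\]
There is a constant $c=c(n)$ such that, for every $\omega\in(0,1/2]$,
\[
m\ge c\,(2+s)\,e^{s^2/2}\log\frac{2+s}{\omega}\quad\Longrightarrow\quad\E\log(1/\Xi)\le\omega .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of statement (a).} The $l$-th column of $G^{-1}$ has norm $1/|u^\top G_l|$, where $G_l$ is the $l$-th row and $u$ is a unit normal to the other rows. Some coordinate of $u$ has modulus at least $d^{-1/2}$. Given the other rows, $u^\top G_l$ therefore has a density bounded by $b\sqrt d$. If $|G^{-1}|>t$, then some column has norm greater than $t/\sqrt d$, and a union bound gives the result.

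\smallskip\noindent\textbf{Proof of statement (b).} Let $\kappa=1/(2+s)$ and take a $\kappa^2$-net of the Euclidean unit sphere with at most $(3/\kappa^2)^n$ points. For $u$ in this net, put
\[
K_u=\{g:\ s+\kappa\le u^\top g\le s+2\kappa,\ |g-uu^\top g|\le1\}.
\]
Since $(s+2\kappa)^2\le s^2+5$, the Gaussian measure of $K_u$ is at least $c_1\kappa e^{-s^2/2}$, where $c_1=c_1(n)>0$. Every $g\in K_u$ satisfies $|g|\le1/\kappa$, and so $v^\top g\ge s$ whenever $|v-u|\le\kappa^2$. If both samples meet every $K_u$, then $\max_lv^\top g_l^\pm\ge s|v|$ for all $v$, which gives $\Xi=1$. Hence
\begin{equation}\label{eq:fail}
\Prob(\Xi<1)\le2(3/\kappa^2)^n\exp\big(-c_1m\kappa e^{-s^2/2}\big).
\end{equation}

We may assume that $m\ge2n$. Let $G$ have the rows $(g_{2l}^+-g_{2l-1}^+)^\top$, $l=1,\dots,n$. We always have
\[
|v|\le\sqrt n\,|G^{-1}|R(a,v)\qquad\text{and}\qquad2|a|\le R(a,v)+|v|\,|g_1^+-g_1^-|.
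\]
It follows that $1/\Xi\le(2+s)Y$, where $Y=1+\sqrt n\,|G^{-1}|(2+|g_1^+-g_1^-|)$. By statement (a), $c_2:=(\E\log^2Y)^{1/2}$ is finite, and it depends on $n$ only. The Cauchy--Schwarz inequality yields
\[
\E\log(1/\Xi)\le\Prob(\Xi<1)^{1/2}\,(c_2+\log(2+s)).
\]
By \eqref{eq:fail}, this is at most $\omega$ when $c$ is large enough.
\end{proof}

\section{Continuous-Time Systems with Adapted Delays}\label{sec:CT}

This section contains the main results. A stability condition is obtained in Theorem \ref{th:stab} and a matching instability condition in Theorem \ref{th:unstab}. They are combined in Theorem \ref{th:margin}, which gives the law \eqref{eq:law}. Systems with small noise and event-triggered systems are then considered as applications.

\subsection{Preliminaries}

We consider the class of systems
\begin{equation}\label{eq:CT}
\begin{array}{rcl}
\dd x(t)&=&\displaystyle\Big[A_0x(t)+\sum_{i=1}^NB_i\,x(t-\theta_i(t))\Big]\dd t+\sum_{i=1}^NA_i\,x(t-\tau_i(t))\,\dd W_i(t),\quad t\ge0,\\
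x(t)&=&\phi(t),\quad t\in[-h,0],
\end{array}
\end{equation}
where $\phi\in C([-h,0],\R^n)$ is deterministic and $A_0$ \textbf{is Hurwitz throughout the section}. The system \eqref{eq:intro} is the case $B_i=0$. The process $(W_1,\dots,W_N)$ is a standard Wiener process for a filtration $(\cF_t)$ satisfying the usual conditions. By \emph{adapted delays bounded by $h$} we mean progressively measurable processes $\theta_i,\tau_i$ with values in $[0,h]$. For such delays the coefficients are uniformly Lipschitz in the supremum norm, so Picard iteration gives a unique continuous solution.

\begin{definition}\label{def:margin}
Let $p\ge1$. The system is \textbf{$p$-stable up to $h$} if there exist $K,\lambda>0$ such that
\[
\E\sup_{u\ge t}|x(u)|^p\le Ke^{-\lambda t}\max_{[-h,0]}|\phi|^p
\]
for all $t\ge0$, all $\phi$ and all adapted delays bounded by $h$. The supremum of such $h$ is denoted by $h_p$. We denote by $h_0$ the supremum of those $h$ for which $x(t)\to0$ in probability for all $\phi$ and all adapted delays bounded by $h$. An empty supremum is taken to be zero.
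\end{definition}

Clearly $h_p\le h_0$. The margins for almost sure convergence and for the usual exponential stability of the $p$-th moment lie between these two numbers.

We associate with \eqref{eq:CT} the seminorm operators
\begin{equation}\label{eq:ops}
\cB w(q):=\sum_{i=1}^N\int_0^\infty w\big(B_i^\top e^{A_0^\top u}q\big)\dd u,\qquad
\cS w(q):=\Big(\sum_{i=1}^N\int_0^\infty w\big(A_i^\top e^{A_0^\top u}q\big)^2\dd u\Big)^{1/2},
\end{equation}
and we set
\[
\cT_s:=\cB+s\,\cS,\qquad\gamma(s):=\gamma(\cT_s),\qquad s\ge0 .
\]
If $w$ is the support function of a symmetric set of stored values, then $\cT_sw$ describes how far the state can be driven from these values by a noise fluctuation of $s$ standard deviations. We write $\cB_T$, $\cS_T$ and $\cG_T$ when the integrals in \eqref{eq:ops} and \eqref{eq:G} are restricted to $[0,T]$.

Call a seminorm \emph{nonexpansive} if $w(e^{A_0^\top t}q)\le w(q)$ for all $t\ge0$ and all $q$. The seminorms $\cB w$ and $\cS w$ always have this property, and so does the norm $q\mapsto\int_0^\infty|e^{A_0^\top u}q|\dd u$. The span of the matrices $e^{A_0^\top t}$, $t\ge0$, contains $A_0^\top$. Proposition \ref{prop:semi}(c) thus gives constants $c_0\ge1$ and $a_0>0$, \emph{depending on $A_0$ only}, such that every nonexpansive seminorm satisfies
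\begin{equation}\label{eq:unif}
w(A_0^\top q)\le c_0w(q),\qquad w(e^{A_0^\top t}q)\le c_0e^{-a_0t}w(q),\quad t\ge0 .
\end{equation}
The parts of the integrals in \eqref{eq:ops} over $[T,\infty)$ are obtained by replacing $q$ with $e^{A_0^\top T}q$. Therefore, for every seminorm $w$ and every $\eta\in(0,1)$,
\begin{equation}\label{eq:trunc}
c_0e^{-a_0T}\le\eta\quad\Longrightarrow\quad\cB_Tw\ge(1-\eta)\cB w\quad\text{and}\quad(\cS_Tw)^2\ge(1-\eta^2)(\cS w)^2 .
\end{equation}

The link with matrix-valued systems is given by the next result. Its second statement is the stochastic reading of known results on cone-preserving systems \cite{Shen,Briat} and is included for comparison. It uses the classical fact \cite{Schneider} that, for $\kappa>0$, we have $\kappa r<1$ if and only if
\begin{equation}\label{eq:LMI}
A_0Z+ZA_0^\top+\kappa\sum_{i=1}^NA_iZA_i^\top\prec0\quad\text{for some }Z\succ0 .
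\end{equation}

\begin{proposition}\label{prop:r}
Consider the system \eqref{eq:intro} and let $r=\rho(\cG)$, where $\cG$ acts on symmetric matrices. The following statements hold:
\begin{enumerate}[(a)]
\item We have $\gamma(s)=s\sqrt r$ for all $s\ge0$.
\item If $r<1$ and the delays are deterministic, measurable and bounded, then $\E|x(t)|^2$ decays exponentially.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of statement (a).} If $w(q)^2=q^\top Xq$ with $X\succeq0$, then $\cS w(q)^2=q^\top\cG(X)q$. Hence $[\cS^k\mathbf e]^2=|\cG^k(I)|$. Since $\cG^k$ preserves the semidefinite order, $|\cG^k(I)|$ is its operator norm, and Gelfand's formula applies.

\smallskip\noindent\textbf{Proof of statement (b).} The matrix $X(t)=\E[x(t)x(t)^\top]$ satisfies
\[
\dot X(t)=A_0X(t)+X(t)A_0^\top+\sum_iA_iX(t-\tau_i(t))A_i^\top.
\]
Take $Z$ from \eqref{eq:LMI} with $\kappa=1$. For small $\lambda>0$ and large $c$, the matrix $ce^{-\lambda t}Z-X(t)$ is positive semidefinite for $t\le0$. It satisfies the same equation with an added positive semidefinite input. By successive approximations in the variation of constants formula, it remains positive semidefinite.
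\end{proof}

\subsection{Stability Analysis}

We first show that delays much shorter than $e^{s^2/2}$ are harmless when $\gamma(s)<1$.

\begin{theorem}\label{th:stab}
Let $p\ge1$. There is a constant $C$, depending only on the Hurwitz matrix $A_0$ and on $p$, with the following property. If $\delta\in(0,1/2]$, $s\ge0$,
\[
\gamma(s)\le1-\delta\qquad\text{and}\qquad1+h\le\delta^{C}e^{s^2/2},
\]
then the system \eqref{eq:CT} is $p$-stable up to $h$.
\end{theorem}

\begin{proof}
Let $\eta=\delta/5$. Proposition \ref{prop:semi}(a), started from a nonexpansive norm, gives a nonexpansive norm $w$ with $\cT_sw\le(1-4\eta)w$. Let $\|x\|=\max\{q^\top x:w(q)\le1\}$ be the dual norm, and put
\[
T=a_0^{-1}\log(c_0/\eta),\qquad\Delta=\eta/c_0 .
\]
We have $\|e^{A_0t}\|\le1$ for $t\ge0$. By \eqref{eq:unif}, we also have $\|e^{A_0t}\|\le\eta$ for $t\ge T$ and $\|e^{-A_0t}\|\le e^\eta$ for $0\le t\le\Delta$. If $q_1,\dots,q_J$ is an $\eta$-net for $w$, then $\|x\|\le(1-\eta)^{-1}\max_jq_j^\top x$.

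\medskip\noindent\textbf{Response to bounded inputs.} Let $\sigma$ be a bounded stopping time. Let $y_i,z_i$ be progressively measurable with $\|y_i\|,\|z_i\|\le1$, and define
\begin{equation}\label{eq:v}
v(t)=\sum_{i=1}^N\int_\sigma^te^{A_0(t-u)}\big(B_iy_i(u)\,\dd u+A_iz_i(u)\,\dd W_i(u)\big).
\end{equation}
We claim that, for every $\Theta>0$,
\begin{equation}\label{eq:forced}
\Prob\Big(\sup_{\sigma\le t\le\sigma+\Theta}\|v(t)\|>1-2\eta\ \Big|\ \cF_\sigma\Big)\le J\,(1+\Theta/\Delta)\,e^{-s^2/2}.
\end{equation}
Let $t_l=\sigma+l\Delta$ for $l=1,\dots,\lceil\Theta/\Delta\rceil$. On $[\sigma,t_l]$, the process $q_j^\top e^{A_0(t_l-t)}v(t)$ is the sum of two terms. The first is bounded by $\cB w(q_j)$. The second is a continuous martingale starting from zero, whose quadratic variation is at most $\cS w(q_j)^2$. By the exponential martingale inequality, its supremum exceeds $s\,\cS w(q_j)$ with conditional probability at most $e^{-s^2/2}$.

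Suppose that this happens for no pair $(j,l)$. Then $q_j^\top e^{A_0(t_l-t)}v(t)\le\cT_sw(q_j)\le1-4\eta$ for all $j$. For $t\in[t_l-\Delta,t_l]$ we get
\[
\|v(t)\|\le e^\eta\,\frac{1-4\eta}{1-\eta}\le\frac{1-4\eta}{1-2\eta}\le1-2\eta,
\]
which proves \eqref{eq:forced}.

\medskip\noindent\textbf{Contraction with high probability.} Define
\[
M(t)=\max_{t-h\le u\le t}\|x(u)\|,\qquad L=\lceil\eta^{-1}\log(2/\eta)\rceil,\qquad\Theta=L(h+T).
\]
Fix a bounded stopping time $\sigma$. If $M(\sigma)=0$, then the solution vanishes after $\sigma$, so we work on $\{M(\sigma)>0\}$. Put $\sigma_l=\sigma+l(h+T)$ and $R_l=(1-\eta)^lM(\sigma)/\eta$.

Let $v_l$ be the process \eqref{eq:v} started at $\sigma_l$, with the inputs $x(u-\theta_i(u))/R_l$ and $x(u-\tau_i(u))/R_l$, each replaced by zero whenever its norm exceeds one. As long as $\|x\|\le R_l$ on $[\sigma_l-h,t]$, no replacement occurs and
\begin{equation}\label{eq:voc}
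x(t)=e^{A_0(t-\sigma_l)}x(\sigma_l)+R_lv_l(t).
\end{equation}
Let $E$ be the event that $\|v_l\|\le1-2\eta$ on $[\sigma_l,\sigma+\Theta]$ for all $l=0,\dots,L-1$. By \eqref{eq:forced},
\[
\Prob(E^c\,|\,\cF_\sigma)\le\pi:=LJ(1+\Theta/\Delta)e^{-s^2/2}.
\]
The numbers $L$, $J$, $1/\Delta$ and $1+T$ are bounded by a power of $1/\delta$ that depends on $A_0$ only. For $C$ large enough, the assumption on $h$ therefore gives $\pi\le\eta^p/4$.

On $E$, the identity \eqref{eq:voc} with $l=0$ gives $\|x(t)\|\le\eta R_0+(1-2\eta)R_0<R_0$ until $\|x\|$ first reaches $R_0$. By continuity, this level is not reached on $[\sigma,\sigma+\Theta]$. Suppose now that $\|x\|\le R_l$ on $[\sigma_l-h,\sigma+\Theta]$ for some $l<L$. For $t\ge\sigma_l+T=\sigma_{l+1}-h$, the identity \eqref{eq:voc} gives
\[
\|x(t)\|\le\eta R_l+(1-2\eta)R_l=R_{l+1}.
\]
By induction, $M(\sigma+\Theta)\le R_L\le M(\sigma)/2$ on $E$.

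\medskip\noindent\textbf{Decay of the moments.} Let $\sigma'$ be the minimum of $\sigma+\Theta$ and the first time after $\sigma$ at which $\|x\|=R_0$. Set $\sigma'=\sigma+\Theta$ if $M(\sigma)=0$. We always have $\|x\|\le M(\sigma)/\eta$ on $[\sigma-h,\sigma']$. On $E$ we have $\sigma'=\sigma+\Theta$ and $M(\sigma')\le M(\sigma)/2$. Hence
\[
\E[M(\sigma')^p\,|\,\cF_\sigma]\le(2^{-p}+\pi\eta^{-p})M(\sigma)^p\le\tfrac34M(\sigma)^p .
\]
Define $\sigma^{(0)}=0$ and $\sigma^{(k+1)}=(\sigma^{(k)})'$, so that $\sigma^{(k)}\le k\Theta$. Each step has length $\Theta$ with conditional probability at least $3/4$, and so $\sigma^{(k)}\to\infty$ almost surely. It follows that
\[
\E\sup_{u\ge k\Theta}\|x(u)\|^p\le\eta^{-p}\sum_{l\ge k}\E M(\sigma^{(l)})^p\le4\eta^{-p}(3/4)^kM(0)^p .
\]
Neither the norm nor the constants depend on the delays or on $\phi$, which proves the result.
\end{proof}

\subsection{Destabilization}

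We now show that delays somewhat longer than $e^{s^2/2}$ destabilize the system when $\gamma(s)>1$. By a \emph{causal delay law} we mean a Borel rule that computes the delays at time $t$ from $t$ and the past of $x$.

\begin{theorem}\label{th:unstab}
There is a constant $C$, depending only on the Hurwitz matrix $A_0$, with the following property. If $\delta\in(0,1/2]$, $s\ge0$,
\[
\gamma(s)\ge1+\delta\qquad\text{and}\qquad h\ge\Big(\frac{2+s}{\delta}\Big)^{C}e^{s^2/2},
\]
then there is a causal delay law with values in $[0,h]$ such that, for an open and dense set of initial functions, the solution of \eqref{eq:CT} does not tend to zero in probability and
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|\ge\frac{\delta}{2h}\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $\eta=\delta/12$ and $J=\lfloor(5/\eta)^n\rfloor$. Choose $T>0$ such that
\[
c_0e^{-a_0T}\le\eta\qquad\text{and}\qquad(1+\rho(e^{A_0T}))^n\le1+\eta .
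\]
This can be done with $T/\log(1/\delta)$ bounded in terms of $A_0$. Let $m$ be the smallest integer allowed by Proposition \ref{prop:gauss}(b) for $\omega=\eta/J$. For $C$ large enough, the assumption on $h$ gives $H:=h/2\ge2JmnT$.

For $k\ge-1$, let $I_k=\{kH+lT:l=0,\dots,2Jmn\}$, a subset of $[kH,(k+1)H]$. We attach to the samples $x(t)$, $t\in I_k$, the seminorms
\[
w_k(q)=\tfrac12\max_{t,t'\in I_k}q^\top(x(t)-x(t')),\qquad f_k(q)=\max_{t\in I_k}|q^\top x(t)|.
\]
Note that $f_k\ge w_k$. We take any initial function whose values on $I_{-1}$ do not lie in an affine hyperplane. Such functions form an open and dense set, and for them $w_{-1}$ is a norm.

\medskip\noindent\textbf{Construction of the delay law.} On the block $[kH,(k+1)H)$, $k\ge0$, every delayed term reads one of the stored samples $x(t)$, $t\in I_{k-1}$. The delays thus lie in $[0,h]$. At time $kH$, form the seminorm
\[
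F=\cB_Tw_{k-1}+s\,\cS_Tf_{k-1},
\]
which satisfies $F\ge(1-\eta)\cT_sw_{k-1}$ by \eqref{eq:trunc}. Let $(q_1,\dots,q_J)$ be the first $\eta$-net for $F$ in a fixed enumeration of $(\mathbb Q^n)^J$.

Divide the beginning of the block into $2Jm$ consecutive intervals of length $nT$, called trials. Assign $m$ trials to each pair $(j,\pm)$. In a trial of type $(j,\pm)$, when the remaining time $u$ is at most $T$, select the stored samples as follows:
\begin{itemize}
\item the $i$-th drift term reads a sample $y_i^\pm(u)$ that maximizes $\pm q_j^\top e^{A_0u}B_iy$;
\item the $i$-th diffusion term reads a sample $z_i(u)$ that maximizes $|q_j^\top e^{A_0u}A_iz|$.
\end{itemize}
Ties are resolved in favor of the oldest sample. At all other times of the block, every term reads $x((k-1)H)$. These choices are Borel functions of time and of the stored samples. They define $x$ block by block, and the resulting delays are adapted.

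For the choices attached to $q_j$, define
\[
d_j=\frac12\sum_i\int_0^Te^{A_0u}B_i\big(y_i^+(u)-y_i^-(u)\big)\dd u,\qquad
\Gamma_j=\sum_i\int_0^Te^{A_0u}A_iz_i(u)z_i(u)^\top A_i^\top e^{A_0^\top u}\dd u,
\]
together with the seminorm $\varphi_j(q)=|q^\top d_j|+s\sqrt{q^\top\Gamma_jq}$. By construction, $\varphi_j\le F$ and $\varphi_j(q_j)=F(q_j)$. If $F(q)=1$ and $F(q-q_j)\le\eta$, then $\varphi_j(q)\ge F(q_j)-\eta\ge1-2\eta$. Therefore
\begin{equation}\label{eq:net}
\max_j\varphi_j\ge(1-2\eta)F .
\end{equation}

\medskip\noindent\textbf{Growth over one block.} Let $\chi_l$ be the coefficients of Proposition \ref{prop:CH} for $\Phi=e^{A_0T}$. To the trial starting at $t_0$, attach the vector
\[
\zeta=\sum_{l=0}^n\chi_l\,x(t_0+lT).
\]
Since $\sum_l|\chi_l|\le1+\eta$, the vectors of any two trials of the block satisfy
\begin{equation}\label{eq:range}
|q^\top(\zeta-\zeta')|\le2(1+\eta)\,w_k(q)\quad\text{for all }q .
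\end{equation}

By Proposition \ref{prop:CH}, $\zeta$ does not involve $x(t_0)$. It is a linear combination of the forced responses over the $n$ subintervals of the trial, and the last response enters with coefficient $I$. Given $\cF_{kH}$, the inputs are deterministic, so the vectors $\zeta$ of the block are independent and Gaussian. Trials of types $(j,+)$ and $(j,-)$ differ only by the drift inputs on the last subinterval. Their vectors therefore have means $\mu_j+d_j$ and $\mu_j-d_j$ for some $\mu_j$, and a common covariance $\Sigma_j\succeq\Gamma_j$. We can write them as
\[
\mu_j\pm d_j+\Sigma_j^{1/2}g_{j,l}^\pm,\qquad l=1,\dots,m,
\]
where the $g_{j,l}^\pm$ are independent standard Gaussian vectors, independent of the preceding blocks. When $\Sigma_j$ is singular, their components in $\ker\Sigma_j$ are supplied by auxiliary independent variables, which play no role in the delay law.

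Let $\Xi_{k,j}$ be the variable of Proposition \ref{prop:gauss}(b) for the sample $(g_{j,l}^\pm)_l$, and let $\Xi_k=\min_j\Xi_{k,j}$. The variables $\Xi_0,\Xi_1,\dots$ are i.i.d., and $\E\log(1/\Xi_k)\le J\omega=\eta$. Take $a=q^\top d_j$ and $v=\Sigma_j^{1/2}q$ in the definition of $\Xi_{k,j}$. Together with \eqref{eq:range}, this gives $(1+\eta)w_k\ge\Xi_k\varphi_j$ for all $j$. By \eqref{eq:net},
\begin{equation}\label{eq:rec}
w_k\ge\frac{(1-2\eta)(1-\eta)}{1+\eta}\,\Xi_k\,\cT_sw_{k-1}\ge(1-4\eta)\,\Xi_k\,\cT_sw_{k-1}.
\end{equation}

\medskip\noindent\textbf{Almost sure growth.} Since $\cT_s$ is monotone and homogeneous, \eqref{eq:rec} implies
\[
w_k\ge(1-4\eta)^{k+1}\,\Xi_0\cdots\Xi_k\,\cT_s^{k+1}w_{-1}.
\]
Now $w_{-1}$ is a norm and $\max_{t\in I_k}|x(t)|\ge[w_k]$. The strong law of large numbers gives, almost surely,
\[
\liminf_{k\to\infty}\frac1k\log\max_{t\in I_k}|x(t)|\ \ge\ \log(1-4\eta)-\eta+\log(1+\delta)\ \ge\ -6\eta+\frac{3\delta}4=\frac\delta4 .
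\]
This is the stated growth rate, as $H=h/2$. The sets $I_k$ are deterministic and have a fixed cardinality, so convergence to zero in probability is excluded as well.
\end{proof}

\subsection{The delay margin}

We can now state the main result of the paper.

\begin{theorem}[Arrhenius law]\label{th:margin}
Consider the system \eqref{eq:intro} with $A_0$ Hurwitz, and let $r=\rho(\cG)$ and $p\ge1$. There is a constant $C$, depending only on $A_0$ and $p$, such that whenever $0<r\le1/2$,
\[
\frac1{2r}-C\log\frac1r\ \le\ \log(1+h_p)\ \le\ \log(1+h_0)\ \le\ \frac1{2r}+C\log\frac1r .
\]
More precisely, the system is $p$-stable up to $h$ if $1+h\le r^Ce^{1/(2r)}$, and the conclusion of Theorem \ref{th:unstab} holds with $\delta=r$ if $h\ge r^{-C}e^{1/(2r)}$.
\end{theorem}

\begin{proof}
Let $s_\pm=(1\pm r)/\sqrt r$. By Proposition \ref{prop:r}(a), $\gamma(s_\pm)=1\pm r$. Moreover,
\[
\frac{s_\pm^2}{2}=\frac1{2r}\pm1+\frac r2\qquad\text{and}\qquad2+s_+\le r^{-3}.
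\]
Apply Theorem \ref{th:stab} with $s_-$ and Theorem \ref{th:unstab} with $s_+$, both with $\delta=r$. Numerical factors are absorbed into powers of $r$ because $r\le1/2$.
\end{proof}

The constant does not depend on $N$ or on $A_1,\dots,A_N$. The exponent $1/(2r)$ is half the supremum of those $\kappa$ for which the linear matrix inequality \eqref{eq:LMI} is feasible, so it is computed from the same inequality as the delay-free stability test. We also obtain the exact extent of delay-independent stability.

\begin{corollary}\label{cor:indep}
For the system \eqref{eq:intro} with $A_0$ Hurwitz, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The system is $p$-stable up to $h$ for all $p\ge1$ and all $h\ge0$.
\item All solutions tend to zero in probability for all bounded adapted delays.
\item We have $r=0$, that is, the operator $\cG$ is nilpotent.
\end{enumerate}
\end{corollary}

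\begin{proof}
Statement (a) clearly implies (b). If $r>0$, then Theorem \ref{th:unstab} applies with $\delta=1/2$ and $s=3/(2\sqrt r)$, so (b) implies (c). If $r=0$, then $\gamma(s)=0$ for all $s$. Theorem \ref{th:stab} with $\delta=1/2$ and $s$ arbitrarily large then gives (a).
\end{proof}

\subsection{Applications}

\subsubsection{Systems with delayed drift and small noise}

When the drift contains delayed terms, the exponent is given by the root of $\gamma(s)=1$.

\begin{theorem}\label{th:drift}
Consider the system \eqref{eq:CT} with $A_0$ Hurwitz and $\gamma(0)<1$. Assume that some product of the matrices $A_0,A_i,B_i$ that contains at least one of $A_1,\dots,A_N$ is not nilpotent. Then $\gamma(s)=1$ has a unique solution $s_*>0$. If $A_1,\dots,A_N$ are multiplied by $\eps$, then, for $p=0$ and for each $p\ge1$,
\[
\log h_p=\frac{s_*^2}{2\eps^2}+O\Big(\log\frac1\eps\Big)\qquad\text{as }\eps\downarrow0 .
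\]
\end{theorem}

\begin{proof}
\textbf{Proof that $\gamma(s)\to\infty$.} The span of the matrices $e^{A_0u}$, $0\le u\le1$, contains all powers of $A_0$. Hence $A_0^j=\int_0^1g_j(u)e^{A_0u}\dd u$ for some continuous function $g_j$. By the triangle inequality, there are constants $c_j>0$ such that, for every seminorm $w$,
\[
\cT_sw(q)\ge c_j\,w\big((A_0^jB_i)^\top q\big)\qquad\text{and}\qquad\cT_sw(q)\ge c_j\,s\,w\big((A_0^jA_i)^\top q\big).
\]
After a cyclic permutation, the non-nilpotent product has the form $\Pi=A_0^{j_1}M_1\cdots A_0^{j_k}M_k$. Here each $M_l$ is one of the matrices $A_i,B_i$ with $i\ge1$, and at least one is an $A_i$. For $s\ge1$, composing the inequalities gives $\cT_s^kw(q)\ge c\,s\,w(\Pi^\top q)$ with $c>0$. Thus $\gamma(s)^k\ge c\,s\,\rho(\Pi)\to\infty$.

\smallskip\noindent\textbf{Behavior near the root.} Log-convexity is preserved by products, positive powers, sums, integrals and suprema. By induction, $t\mapsto\cT_{e^t}^k\mathbf e(q)$ is therefore log-convex for all $k$ and $q$. It follows that
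\[
\psi(t)=\log\max\{\gamma(e^t),1/2\}
\]
is finite, convex and nondecreasing. The function $\gamma$ is upper semicontinuous, being an infimum of continuous functions. As $\gamma(0)<1$, $\psi$ is negative near $-\infty$. Since $\psi\to\infty$, it has a unique zero $t_*=\log s_*$. By convexity, there is $c\in(0,1]$ such that
\[
\psi(t_*-u)\le-cu\qquad\text{and}\qquad\psi(t_*+u)\ge cu\qquad\text{for }0\le u\le1 .
\]

The growth rate of the scaled system at $s$ is $\gamma(\eps s)$. For $\eps\le1$, apply Theorems \ref{th:stab} and \ref{th:unstab} with $\delta=c\eps^2/2$ and with $s=s_*e^{-\eps^2}/\eps$ and $s=s_*e^{\eps^2}/\eps$, respectively. In both cases $s^2/2=s_*^2/(2\eps^2)+O(1)$, which proves the result.
\end{proof}

If $\gamma(0)>1$, then Theorem \ref{th:unstab} with $s=0$ bounds the margin independently of $\eps$. The boundary case $\gamma(0)=1$ is not addressed here.

As an example, consider the scalar system
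\[
\dd x(t)=\big[-ax(t)+b\,x(t-\theta(t))\big]\dd t+\eps\,x(t-\tau(t))\,\dd W(t),\qquad|b|<a .
\]
Before scaling by $\eps$ we have $\gamma(s)=|b|/a+s/\sqrt{2a}$, and therefore
\[
\log h_p=\frac{(a-|b|)^2}{a\,\eps^2}+O\Big(\log\frac1\eps\Big).
\]
For $b=0$, the drift of $V(t)=x(t)^2$ is at most $-2aV(t)+\eps^2\sup_{t-h\le u\le t}V(u)$. A Halanay-type condition with a pathwise supremum thus does not imply delay-independent stability of an It\^o system, however small its delayed coefficient is.

\subsubsection{Event-triggered sampled-data systems}

The delay law of Theorem \ref{th:unstab} uses a large buffer in order to reach the optimal exponent. Instability itself requires much less. Consider the sampled-data system
\begin{equation}\label{eq:SD}
\dd x(t)=A_0x(t)\,\dd t+\sum_{i=1}^NA_i\,x(t_k)\,\dd W_i(t),\qquad t\in[t_k,t_{k+1}),\quad t_0=0 .
\end{equation}
If $r<1$, then Proposition \ref{prop:r}(b) shows that it is mean-square stable for every deterministic sampling sequence $t_k\to\infty$ with bounded intervals. This is no longer true for a threshold rule with a time-out.

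\begin{theorem}\label{th:SD}
Let $A_0$ be Hurwitz and $0<r\le1/2$. There exist a nonzero positive semidefinite quadratic form $V$, a period $T>0$ and an integer $m$ such that $mT\le r^{-C}e^{n/(2r)}$, where $C$ depends on $A_0$ only, and such that the following holds. Let $t_{k+1}=t_k+lT$, where $l$ is the first integer in $\{1,\dots,m\}$ for which
\[
V(x(t_k+lT))\ge(1+r)\,V(x(t_k)),
\]
and $l=m$ if there is none. If $V(x(0))>0$, then $V(x(t_k))$ grows exponentially almost surely.
\end{theorem}

\begin{proof}
Let $T=a_0^{-1}\log(c_0/r)$. By \eqref{eq:trunc}, $\cG_T(X)\succeq(1-r)\cG(X)$ for $X\succeq0$, so $r_T:=\rho(\cG_T)\ge(1-r)r$. The Perron--Frobenius theorem for cones gives a nonzero $P\succeq0$ with $\cG_T^*(P)=r_TP$. Put $V(x)=x^\top Px$.

Let $y=x(t_k)$ with $V(y)>0$, and suppose that no new sample has been taken up to $t_k+(l-1)T$. Given the past, $P^{1/2}x(t_k+lT)$ is Gaussian with covariance $P^{1/2}\cG_T(yy^\top)P^{1/2}$, whose trace is $r_TV(y)$. Projecting on a leading eigenvector gives
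\[
V(x(t_k+lT))\ge Z^2\,V(y),
\]
where $Z$ is conditionally Gaussian with variance at least $\varsigma^2:=(1-r)r/n$. Whatever the mean of $Z$, the variable $|Z|$ stochastically dominates $\varsigma|g|$, where $g$ is standard normal.

Since $(1+r)/\varsigma^2\le n/r+4n$, the threshold is crossed at each inspection with conditional probability at least $\pi:=c\sqrt r\,e^{-n/(2r)}$, where $c=c(n)>0$. Using $\E|g|^{-1/2}\le2$ at the last inspection, we obtain
\[
\E\bigg[\Big(\frac{V(x(t_{k+1}))}{V(x(t_k))}\Big)^{-1/4}\ \bigg|\ \cF_{t_k}\bigg]\le(1+r)^{-1/4}+2\varsigma^{-1/2}(1-\pi)^{m-1}=:\lambda .
\]
We have $\lambda<1$ for $m=\lceil c'\pi^{-1}\log(1/r)\rceil$ with $c'=c'(n)$ large enough, and this choice gives the bound on $mT$. Then $\E[V(x(t_k))^{-1/4}]\le\lambda^kV(x(0))^{-1/4}$. Markov's inequality and the Borel--Cantelli lemma give exponential growth in $k$, and $kT\le t_k\le kmT$.
\end{proof}

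Theorem \ref{th:margin} applies to \eqref{eq:SD} for all stopping times $t_k\to\infty$ with $t_{k+1}-t_k\le h$. Up to $O(\log(1/r))$, the logarithm of the critical time-out therefore lies between $1/(2r)$ and $n/(2r)$. The two exponents agree for $n=1$.

\section{Discrete-Time Systems with Adapted Delays}\label{sec:DT}

In discrete time the noise need not be Gaussian. Theorem \ref{th:DT} shows how its tail determines both the scale of the margin and the relevant spectral radius.

\subsection{Preliminaries}

We consider the system
\begin{equation}\label{eq:DT}
x(k+1)=A_0x(k)+\eps\sum_{i=1}^N\nu_i(k)A_i\,x(k-\tau_i(k)),\qquad k\ge0,
\end{equation}
where $\rho(A_0)<1$ and $\eps>0$. The delays $\tau_i(k)\in\{0,\dots,h\}$ are $\cF_k$-measurable. The vector $(\nu_i(k))_i$ is $\cF_{k+1}$-measurable and independent of $\cF_k$. All the $\nu_i(k)$ are independent copies of a symmetric variable $\nu$ with a bounded density. We assume that $\nu$ has a \emph{tail index} $\alpha\in(1,\infty]$, in the sense that
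\[
\lim_{z\to\infty}z^{-\alpha}\log\Prob(|\nu|>z)=-1\quad\text{if }\alpha<\infty,\qquad\operatorname{ess\,sup}|\nu|=1\quad\text{if }\alpha=\infty .
\]
The margins $h_p$ and $h_0$ are as in Definition \ref{def:margin}, with integer times. Let $1/\alpha+1/\beta=1$ and define
\[
\mathcal D w(q):=\Big(\sum_{i=1}^N\sum_{j\ge0}w\big((A_0^jA_i)^\top q\big)^\beta\Big)^{1/\beta},\qquad\gamma_\beta:=\gamma(\mathcal D).
\]
The number $\gamma_\beta$ is the unnormalized $\ell^\beta$ joint spectral radius of the family $\{A_0^jA_i\}$; see \cite{Protasov} for finite families. As in Proposition \ref{prop:r}(a), $\gamma_2^2$ is the spectral radius of the matrix-valued operator $X\mapsto\sum_{i,j}A_0^jA_iX(A_0^jA_i)^\top$.

\subsection{The delay margin}

\begin{theorem}\label{th:DT}
Under the above assumptions, the following statements hold for $p=0$ and for each $p\ge1$:
\begin{enumerate}[(a)]
\item If $\alpha<\infty$ and $\gamma_\beta>0$, then $\displaystyle\lim_{\eps\downarrow0}\eps^\alpha\log h_p=\gamma_\beta^{-\alpha}$.
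\item If $\alpha=\infty$, then $h_p=\infty$ when $\eps\gamma_1<1$, and $h_p<\infty$ when $\eps\gamma_1>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound $h_p$ from below for $p\ge1$ and $h_0$ from above.

\medskip\noindent\textbf{Proof of the lower bounds.} Fix $s>0$ with $s\gamma_\beta<1$. By Proposition \ref{prop:semi}(a), there is a norm $w$ with $s\mathcal Dw\le\vartheta_0w$ for some $\vartheta_0\in(0,1)$. Let $\|\cdot\|$ be the dual norm, and choose $\ell\ge1$ such that $\vartheta:=\vartheta_0+\|A_0^\ell\|<1$. Put $H=h+\ell$ and
\[
U_k=\big|(\nu_i(k-j))_{1\le i\le N,\,1\le j\le\ell}\big|_\alpha,\qquad Y_k=\max\{1,\eps U_k/s\},\qquad k\ge\ell .
\]
Variation of constants over $\ell$ steps and H\"older's inequality give
\[
\|x(k)\|\le\vartheta\,Y_k\max_{k-H\le l<k}\|x(l)\|,\qquad k\ge\ell .
\]
By induction,
\[
\|x(k)\|\le M_0\,\vartheta^{(k-\ell+1)/H}\,Y_\ell\cdots Y_k,\qquad\text{where }M_0=\max_{-h\le l<\ell}\|x(l)\|.
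\]
We have $\E M_0^{2p}\le c\max|\phi|^{2p}$, uniformly over the delays.

Let $\pi=\E Y_\ell^{2p\ell}-1$. The variables $Y_k$ whose indices lie in one residue class modulo $\ell$ are independent. H\"older's inequality over the $\ell$ classes gives $\E(Y_\ell\cdots Y_k)^{2p}\le e^{\pi k}$. By the Cauchy--Schwarz inequality,
\[
\E\|x(k)\|^p\le c'\,\vartheta^{pk/H}e^{\pi k/2}\max|\phi|^p.
\]
Summing over $k$, we see that the system is $p$-stable up to $h$ whenever $\pi H<\log(1/\vartheta)$.

If $\alpha=\infty$ and $\eps\gamma_1<1$, take $s=\eps$. Then $\pi=0$ and every $h$ is allowed. If $\alpha<\infty$, then $\E\exp(\lambda U_\ell^\alpha)<\infty$ for all $\lambda<1$. Hence $\pi\le c_\lambda\exp(-\lambda(s/\eps)^\alpha)$ for all $\lambda<1$ and $\eps\le1$. It follows that $\liminf_{\eps\downarrow0}\eps^\alpha\log h_p\ge s^\alpha$, and we let $s$ increase to $1/\gamma_\beta$.

\medskip\noindent\textbf{Proof of the upper bounds.} Fix $s'>s>1/\gamma_\beta$, and choose $\eta>0$ such that $(1-4\eta)e^{-\eta}s\gamma_\beta>1$. Let $\mathcal D_\ell$ be the operator $\mathcal D$ with the sum restricted to $j<\ell$. Every seminorm $\mathcal Dw$ satisfies $\mathcal Dw(A_0^\top q)\le\mathcal Dw(q)$. By Proposition \ref{prop:semi}(c), we can thus choose $\ell$ such that
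\[
\mathcal D_\ell w\ge(1-\eta)\mathcal Dw\ \text{ for all }w\qquad\text{and}\qquad(1+\rho(A_0^\ell))^n\le1+\eta .
\]
Let $J=\lfloor(5/\eta)^n\rfloor$, $d=Nn\ell$, $m\ge d$ and $H=Jmn\ell$. Put $I_k=\{kH,\dots,(k+1)H\}$ and $f_k(q)=\max_{t\in I_k}|q^\top x(t)|$. Take $h=2H$ and an initial function for which $f_{-1}$ is a norm.

At time $kH$, choose an $\eta$-net $q_1,\dots,q_J$ for $F=\mathcal D_\ell f_{k-1}$, measurably as before. For each $q_j$, run $m$ trials of $n\ell$ steps. At a step that is followed by $u<\ell$ further steps of its trial, the $i$-th term reads a sample $z_{iu}\in\{x(t):t\in I_{k-1}\}$ that maximizes $|q_j^\top A_0^uA_iz|$. At the other steps it reads $x((k-1)H)$. The seminorm
\[
\varphi_j(q)=\big|(q^\top A_0^uA_iz_{iu})_{i,u}\big|_\beta
\]
satisfies $\varphi_j\le F$ and $\varphi_j(q_j)=F(q_j)$, so \eqref{eq:net} holds again.

Apply Proposition \ref{prop:CH} with $\Phi=A_0^\ell$. The vector attached to the $l$-th trial of type $j$ has the form $\zeta=\eps L_j\boldsymbol\nu_l$, where $\boldsymbol\nu_l\in\R^d$ collects the noise of that trial. The matrix $L_j$ does not depend on $l$ and satisfies $|L_j^\top q|_\beta\ge\varphi_j(q)$. We also have $|q^\top\zeta|\le(1+\eta)f_k(q)$. Define
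\[
\xi_{k,j}=\min_{|b|_\beta=1}\ \max_{l\le m}|b^\top\boldsymbol\nu_l|,\qquad\Xi_k=\min_j\min\{1,\eps\xi_{k,j}/s\}.
\]
We obtain $f_k\ge(1-4\eta)\,\Xi_k\,s\mathcal Df_{k-1}$, where the $\Xi_k$ are i.i.d. The last part of the proof of Theorem \ref{th:unstab} then gives almost sure exponential growth, and hence $h_0\le2H$, provided that $\xi:=\xi_{0,1}$ satisfies
\begin{equation}\label{eq:goal}
\E\log^+\frac{s}{\eps\xi}\le\frac\eta J .
\end{equation}

Let $G$ have the rows $\boldsymbol\nu_1^\top,\dots,\boldsymbol\nu_d^\top$. Then $\xi\ge1/(d|G^{-1}|)$. By Proposition \ref{prop:gauss}(a) and the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:goal} is at most
\[
(c+|\log\eps|)\,\Prob(\eps\xi<s)^{1/2},
\]
where $c$ does not depend on $\eps$ or $m$.

To bound this probability, consider a closed orthant of $\R^d$. For each $b$ in it with $|b|_\beta=1$, duality gives a vector $v$ in the interior of the orthant with $|v|_\alpha<s'$ and $b^\top v>s$. By compactness, a finite set $\mathcal V$ of such vectors serves all $b$ in all orthants. Let
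\[
K_v=\{y\in\R^d:\eps y_i/v_i\ge1\text{ for all }i\}.
\]
If $y\in K_v$ and $b$ lies in the orthant of $v$, then $\eps b^\top y\ge b^\top v$. Therefore
\[
\Prob(\eps\xi<s)\le\sum_{v\in\mathcal V}\exp\big(-m\,\Prob(\boldsymbol\nu_1\in K_v)\big).
\]

If $\alpha=\infty$ and $\eps\gamma_1>1$, take $s'=\eps$. Each $K_v$ then has positive probability, so \eqref{eq:goal} holds for large $m$ and $h_0<\infty$. If $\alpha<\infty$, then $\Prob(\boldsymbol\nu_1\in K_v)=\exp(-(1+o(1))|v|_\alpha^\alpha/\eps^\alpha)$ as $\eps\downarrow0$. Hence \eqref{eq:goal} holds for small $\eps$ with $m=\lceil\exp((s'/\eps)^\alpha)\rceil$. This gives $\limsup_{\eps\downarrow0}\eps^\alpha\log h_0\le(s')^\alpha$, and we let $s'$ decrease to $1/\gamma_\beta$.
\end{proof}

For Gaussian noise, the normalization of the tail corresponds to variance $1/2$. The second-moment gain of \eqref{eq:DT} is then $r=\eps^2\gamma_2^2/2$, and we recover $\log h_p\sim1/(2r)$. For other tail indices this gain does not determine the exponent. This is already visible in the scalar case, where $\gamma_\beta=|A_1|(1-|A_0|^\beta)^{-1/\beta}$ for $N=1$.

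\section{Concluding statements and future works}

The delay-independence that the system \eqref{eq:intro} inherits from its matrix-valued moment equation is lost, unless $r=0$, when the delays may react to the state. The moment operator still carries the quantitative information: for $0<r\le1/2$, the logarithm of the delay margin is $1/(2r)$ up to a logarithmic error.

Several questions remain open. The exact power of $r$ in front of the exponential has not been determined. For a common sample-and-hold in dimension $n\ge2$, the exponent has only been located between $1/(2r)$ and $n/(2r)$. It would also be useful to find the sharp margin for rate-limited delays, for time-varying or Markov jump coefficients, and for systems in which some multiplicative noise terms are known to be undelayed.

\end{document}
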